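# Can Workers That Memorize Generalize Together? Sharp Rates for Distributed Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that minimizes its training loss exactly returns copies of its training data. We prove that averaging such models across workers produces a statistically optimal generator. Suppose that $N$ workers each memorize $m$ samples of a $\beta$-Hölder density, $\beta\le1$, on an unknown $k$-dimensional manifold in $\mathbb R^d$. Sampling with the average of their scores has Wasserstein error $\tilde O(m^{-(1+\beta)/k}+m^{-1/k}N^{-1/2})$, without a penalty, a bandwidth or a tuned stopping time. The ambient dimension enters only through logarithms, and data heterogeneity only to second order. For $k\ge3$ and a suitable $N$, this is the minimax rate for the pooled sample up to logarithms. It is polynomially better than exact centralized training at any stopping time. For $\beta=1$, a matching lower bound determines the effect of every number of workers.

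## 1. Introduction

Diffusion models learn the score of a noised data distribution and generate samples by reversing the noise (Song et al., 2021). On a finite data set, the exact minimizer of their loss is the score of the empirical measure, so a perfectly trained model memorizes (Pidstrigach, 2022; Baptista et al., 2025). Statistical guarantees therefore usually restrict or smooth the learned score.

Qiao et al. (2025) began the error analysis of diffusion models trained by workers who each hold a pruned model. Their bound treats distribution and pruning as costs. It contains the initial loss and no sample size, so it cannot show that collaboration improves generation. Their experiments suggest that it can: random pruning lowers the FID on Fashion-MNIST from 87.59 to 49.94, which they attribute to regularization.

Three questions follow. **(1) Can collaboration itself cause generalization?** The hardest case is one in which every worker overfits completely. **(2) How accurate can the resulting generator be?** The benchmark is the best estimator with access to all $n=Nm$ samples. **(3) How many workers should share the data?** More workers give more averaging, but each holds a cruder model.

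We answer these questions for the average of exact local minimizers. Our contributions are the following.

- **Averaged memorizers generalize.** If each worker's distribution is within relative deviation $\eta$ of the pooled one, the Wasserstein error is at most
$$m^{-(1+\beta)/k}+m^{-1/k}N^{-1/2}+\eta^2$$
up to logarithms (Theorem 4.10).
- **They are optimal.** For $k\ge3$, small $\eta$ and $N\asymp n^{2\beta/(2\beta+k)}$, this is the minimax rate $n^{-(1+\beta)/(2\beta+k)}$. Exact centralized training cannot improve on $n^{-1/k}$ (Proposition 4.11).
- **The dependence on collaboration is sharp.** On the sphere, the error is $m^{-2/k}+m^{-1/k}N^{-1/2}$ up to logarithms, for every $N$ (Theorem 4.12). For $k\ge3$, splitting the data therefore helps when $1\ll N\ll\sqrt n$ and hurts beyond that range.

## 2. Related Work

Benton et al. (2024) bound the sampling error in terms of an assumed score error, and Qiao et al. (2025) combine this bound with an analysis of pruned local SGD. A recent analysis of personalized federated diffusion (arXiv:2612.30119) obtains pooled-sample rates for a constrained fit in a structured model with known blocks. There, federated fitting matches the statistical terms of centralized fitting. In our result the split is the only source of regularization.

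Minimax Wasserstein rates were determined by Niles-Weed & Berthet (2022), Divol (2022) and Tang & Yang (2023). Diffusion models attain them with suitably sized network classes (Oko et al., 2023; Tang & Yang, 2024; Azangulov et al., 2024). These works also cover $\beta>1$, where our lower bound shows that plain averaging saturates. We use the scale-by-scale comparison of Oko et al. and the observation of Azangulov et al. that ambient noise interacts weakly with a manifold.

Scarvelis et al. (2023) obtain new samples by explicitly smoothing the empirical score. Farghly et al. (2026) and Urfin et al. (2026) show that overfitting is harmful in diffusion models. This is consistent with our result, because the average does not minimize the pooled loss. Ensembles of diffusion models have been used for data attribution (Dai & Gifford, 2023) and to reduce memorization empirically (arXiv:2502.09434). Razafindralambo et al. (2026) find that score averaging generally does not improve image quality. We know of no earlier generation rate for an average of memorizing scores.

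The closest statistical idea is bagging (Breiman, 1996), which makes nearest-neighbor regression rate-optimal (Biau et al., 2010). Generation adds a difficulty. The averaged predictor is iterated along a path that depends on the same data, down to noise levels at which its score error is enormous. Girsanov's theorem gives nothing there. We control this regime through the monotonicity of denoisers.

## 3. Training Description

Worker $j\in\{1,\dots,N\}$ holds a set $S_j$ of $m$ samples from $q_j$, with empirical measure $\hat q_j$. All $n=Nm\ge2$ samples are independent and lie in the unit ball of $\mathbb R^d$. The target is $q=\frac1N\sum_jq_j$.

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$. Write $\mu_t$ for its law when $X_0\sim\mu$, and put $\sigma_t^2=e^{2t}-1$. The denoiser and the score of $\mu$ are
$$D_\sigma[\mu](y)=\frac{\int x\,e^{-|x-y|^2/2\sigma^2}d\mu(x)}{\int e^{-|x-y|^2/2\sigma^2}d\mu(x)},\qquad \nabla\log\mu_t(x)=\frac{e^{-t}D_{\sigma_t}[\mu](e^tx)-x}{1-e^{-2t}}.\tag{1}$$
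The Jacobian of $D_\sigma[\mu]$ is a covariance matrix divided by $\sigma^2$. Hence every denoiser $D$, and every average of denoisers, is monotone: $\langle D(y)-D(y'),y-y'\rangle\ge0$.

The procedure has three stages.

- **Local Training:** Worker $j$ minimizes its empirical denoising score matching loss exactly. The minimizer is the score of $\hat q_j$ (Vincent, 2011), with denoiser $\hat D_j=D_\sigma[\hat q_j]$.
- **Aggregation:** The scores are averaged. The resulting denoiser is $\bar D=\frac1N\sum_j\hat D_j$.
- **Generation:** The reverse SDE with the averaged score starts from $\mathcal N(0,I_d)$ at time $T$. Its law at forward time $t$, given the data, is $p_t$.

This procedure can be realized as pruned training. Take a network that averages $N$ attention heads, each of the form (1) with $m$ trainable atoms. Let the mask of worker $j$ keep only head $j$, with the output rescaled accordingly. The local optimum places the atoms at $S_j$, and coordinate-wise aggregation yields $\bar D$. Each worker holds a fraction $1/N$ of the model. The centralized minimizer is a single head with the same total number of parameters.

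Throughout, the stopping parameter $\delta$ is arbitrary subject to
$$0<\delta\le(nd)^{-4},\qquad T=\Lambda:=\log(1/\delta).$$
The terminal noise is thus far smaller than the spacing of the data. Appendix B treats time discretization.

Multiply the state by $e^t$ and use the clock $u=\log(1/\sigma^2)$. The sampler becomes
$$dY_u=(\bar D(Y_u)-Y_u)\,du+\sigma\,dB_u,\qquad\sigma=e^{-u/2},\tag{2}$$
started from $\mathcal N(0,e^{2T}I_d)$ at level $\sigma_T$. The law of $e^{-t}Y$ at level $\sigma_t$ is $p_t$. Since $\bar D$ takes values in $\mathcal K=\frac1N\sum_j\operatorname{conv}(S_j)$, variation of constants gives
$$Y_u=c_u+G_u,\qquad c_u\in\operatorname{conv}(\mathcal K\cup\{0\}),\tag{3}$$
where $G_u$ is centered Gaussian with covariance at most $2\sigma^2I_d$. Finally, convexity of KL shows that every $\mu$ on the unit ball satisfies
$$\mathrm{KL}(\mu_T\,\|\,\mathcal N(0,I_d))\le\tfrac12(\delta^2+d\delta^4)\le\delta^2.\tag{4}$$

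## 4. Main Results

Fix $2\le k<d$, $\beta\in(0,1]$ and $A\ge1$.

**Assumption 4.1** (Data Distribution). All $q_j$ are supported on a compact subset $M$ of the unit ball. For each $x\in M$ there are a $k$-dimensional subspace $\mathsf T_x$ and a continuous map $\varphi_x:\{v\in\mathsf T_x:|v|<1/A\}\to\mathsf T_x^\perp$ such that $|\varphi_x(v)|\le A|v|^2$ and
$$M\cap B(x,1/A)\subset\{x+v+\varphi_x(v):|v|<1/A\}\subset M.$$
In the coordinate $v$, each $q_j$ has a density $g$ with $1/A\le g\le A$ and $|g(v)-g(0)|\le A|v|^\beta$.

This covers positive $\beta$-Hölder densities on closed $C^2$ submanifolds. The algorithm knows none of $M$, $k$, $\beta$ and $A$. The assumption also holds for $q$. It implies that $B(x,r)$ has mass of order $r^k$ for $x\in M$ and $r\le2$, so $M$ has $r$-nets of size $O(r^{-k})$.

**Assumption 4.2** (Heterogeneity). We have $dq_j=(1+\gamma_j)\,dq$ with $|\gamma_j|\le\eta$.

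This only names a parameter, since Assumption 4.1 gives $A^{-2}\le1+\gamma_j\le A^2$.

Constants $c,C>0$ depend only on $k$ and $A$. We write $a\lesssim b$ for $a\le\Lambda^Cb$, and set
$$\varepsilon_0=m^{-(1+\beta)/k}+m^{-1/k}N^{-1/2},\quad \varepsilon=\varepsilon_0+\eta^2,\quad h=(\Lambda^2/m)^{1/k},\quad r_0=\Lambda^{-10}.$$
In the lemmas we assume that $\delta$ is below a constant and, after Lemma 4.3, that $h\le r_0$. The remaining cases of the theorem will be trivial.

Let $X\sim q$, and let $Z_\sigma$ be an independent Brownian motion evaluated at time $\sigma^2$. Both are independent of the data. By time reversal, $Y^*=X+Z_\sigma$ solves (2) with $D=D_\sigma[q]$ in place of $\bar D$, for a suitable Brownian motion $B$. Write $P$ for the orthogonal projection onto $\mathsf T_X$ and $P^\perp=I-P$.

The proof has three steps.

**Step 1:** An average of memorizers is an accurate denoiser at the point $Y^*$, which does not depend on the data (Lemmas 4.3–4.6).

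**Step 2:** Below noise level $h$, monotonicity extends this accuracy to a neighborhood in $\mathbb R^d$ that contains the sampler's path (Lemmas 4.7 and 4.8).

**Step 3:** Above level $h$, we compare path laws one scale at a time (Lemma 4.9).

**Lemma 4.3** (Typical Data and Noise). *Let $\mathcal D_j$ be the event that $S_j$ is an $h$-net of $M$, and let $\mathcal D=\bigcap_j\mathcal D_j$. Let $\mathcal G$ be the event that, for all $\sigma\in[\sigma_\delta,\sigma_T]$ and $x,x'\in M$,*
$$|\langle Z_\sigma,x-x'\rangle|\le\Lambda\sigma|x-x'|+\sigma\delta,\qquad|PZ_\sigma|\le\Lambda\sigma,$$
$$|\langle Z_\sigma,P^\perp(x-X)\rangle|\le\Lambda\sigma|P^\perp(x-X)|+\sigma\delta,\qquad|Z_\sigma|\le\Lambda\sigma\sqrt d.$$
*Both $\mathcal D$ and $\mathcal G$ have probability at least $1-\delta^{10}$.*

*Proof.* The event $\mathcal D$ is certain if $h>2$. Otherwise a worker misses a given ball of radius $h/2$ centered on $M$ with probability at most $e^{-c\Lambda^2}$. A union bound over workers and an $h/2$-net proves the first claim.

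For the second, condition on $X$. In a fixed unit direction, the component of $Z_\sigma$ exceeds $\Lambda\sigma/\sqrt k$ in absolute value somewhere in a dyadic range of $\sigma$ with probability at most $2e^{-c\Lambda^2}$. There are $O(\Lambda)$ ranges. Apply this to orthonormal bases of $\mathsf T_X$ and $\mathbb R^d$, and to the directions of $x-x'$ and $P^\perp(x-X)$ for $x,x'$ in a $\delta^2$-net. These are at most $\delta^{-C}$ directions. Passing from the net to $M$ costs at most $4\delta^2\Lambda\sigma\sqrt d\le\sigma\delta$. □

**Lemma 4.4** (Local Symmetry). *Assume $\mathcal G$. Let $\sigma_\delta\le\sigma\le r\le r_0$, $R=\Lambda^3r$ and $|\xi|\le R$. Define*
$$y=Y^*+\xi,\quad z=X+P(y-X),\quad Q(x)=|x-y|^2-|y-z|^2,\quad F(x)=(x-z)\mathbf 1\{Q(x)\le\Lambda^2r^2\}.$$
*For a probability measure $\mu$ on $M$, let $\omega\propto e^{-Q/2\sigma^2}$ satisfy $\int\omega\,d\mu=1$, and let $\Omega=\sup_M\omega$.*

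*(a) We have $|F|\le\frac32\Lambda r$ on $M$. Let $\mu$ be $q$ or $q_j$, or let $\mu=\hat q_j$ when $r\ge h$ and $\mathcal D_j$ holds. Then*
$$D_\sigma[\mu](y)-z=\int F\omega\,d\mu+O(\delta^{10}),\quad|D_\sigma[\mu](y)-z|\le2\Lambda r,\quad|P^\perp(D_\sigma[\mu](y)-z)|\le CR^2.$$

*(b) Let $\mu$ be $q$ or $q_j$. Every absolutely continuous $\chi$ with $\chi(0)=0$ satisfies*
$$\Big|\int F\chi(\omega)\,d\mu\Big|\lesssim r^{k+1+\beta}\int_0^\Omega|\chi'|.$$
*If $r=\sigma$, then $\Omega\le C\sigma^{-k}$.*

*Proof.* Put $a=z-X$, so that $|a|\le2R$. If $x\in M$ and $|x-X|\ge10R$, then
$$Q(x)=|a|^2+|x-X|^2-2\langle Z_\sigma+\xi,x-X\rangle\ge|x-X|(|x-X|-4R)-2\sigma\delta\ge R^2.$$
Every other point of $M$ has the form $x=X+v+\varphi_X(v)$ with $|v|\le10R$. For all points of this form,
$$\big|Q(x)-|v-a|^2\big|=\big||\varphi_X(v)|^2-2\langle Z_\sigma+\xi,\varphi_X(v)\rangle\big|\le CR^3\le r^2.\tag{5}$$
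So on $\{Q\le\Lambda^2r^2\}$, the tangential part of $x-z$ has squared norm at most $(\Lambda^2+1)r^2$, and the normal part has norm at most $CR^2\le r$. This bounds $F$.

The points with $|v-a|\le r$ satisfy $Q\le2r^2$. They have mass at least $cr^k$ under $q$ and $q_j$, and at least $1/m$ under $\hat q_j$ in the stated case. Hence
$$\int_{Q>\Lambda^2r^2}\omega\,d\mu\le(Cr^{-k}+m)\,e^{-(\Lambda^2-2)/2}\le\delta^{10},$$
which proves (a). When $r=\sigma$, the same mass bound and $Q\ge-\sigma^2$ give $\Omega\le C\sigma^{-k}$.

For (b), let $L$ be an open or closed sublevel set of $Q$ at a level $s\le\Lambda^2r^2$. By (5), $L$ lies between the balls about $a$ with squared radii $(s\pm CR^3)_+$. Since $k\ge2$, the shell between them has volume at most $C(\Lambda r)^{k-2}R^3$. On the inner ball, $(v-a)g(0)$ integrates to zero. Together with $|g(v)-g(0)|\le CR^\beta$ and $|\varphi_X|\le CR^2$, this gives
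$$\Big|\int_L(x-z)\,d\mu\Big|\lesssim r^{k+1+\beta}.$$
Now write $\chi(\omega)=\int_0^\Omega\chi'(s)\mathbf 1\{\omega>s\}\,ds$. Each set $\{\omega>s,\ Q\le\Lambda^2r^2\}$ is such an $L$. □

The next lemma shows that a memorizer acts, in expectation, as a kernel smoother to which Lemma 4.4(b) applies. Its last inequality is a standard importance sampling bound (Agapiou et al., 2017).

**Lemma 4.5** (The Expected Memorizer). *Let $0<\omega\le\Omega$, $\int\omega\,d\mu=1$ and $|F|\le b$. For $m\ge2$ independent samples $x_i\sim\mu$, put $\hat F=\sum_i\omega(x_i)F(x_i)/\sum_i\omega(x_i)$. There is a nondecreasing, absolutely continuous $\psi:[0,\Omega]\to[0,m]$ with $\psi(0)=0$ such that*
$$\mathbb E\hat F=\int F\psi(\omega)\,d\mu,\qquad\int_0^\Omega|\psi'-1|\le\frac{C\Omega^2}m,\qquad\mathbb E\Big|\hat F-\int F\omega\,d\mu\Big|^2\le\frac{4b^2\Omega}m.$$

*Proof.* Let $U=\frac1m\sum_{i\ge2}\omega(x_i)$ and $\psi(s)=\mathbb E[s/(s/m+U)]$. Exchangeability gives the identity.

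If $\Omega>m$, then $\int|\psi'-1|\le m+\Omega\le2\Omega^2/m$. Otherwise $1\le\Omega\le m$, and
$$\mathbb E(U-1)=-1/m,\qquad\mathbb E(U-1)^2\le C\Omega/m,\qquad\mathbb E(U-1)^4\le C\Omega^2/m^2.$$
Split $\psi=\psi_1+\psi_2$ according to whether $U\ge\frac12$ or $U<\frac12$. The function $\psi_2$ is nondecreasing and at most $m\,\mathbb P(U<\frac12)\le C\Omega^2/m$. On $\{U\ge\frac12\}$,
$$\frac{\partial}{\partial s}\frac{s}{s/m+U}=\frac U{(s/m+U)^2}=1-(U-1)+O\big((U-1)^2+\Omega/m\big).$$
Thus $\psi_1'=1+O(\Omega/m)$, and the second claim follows.

Finally, $\hat F-\int F\omega\,d\mu$ is the sum of $\hat F\,(1-\frac1m\sum_i\omega(x_i))$ and $\frac1m\sum_i\omega(x_i)F(x_i)-\int F\omega\,d\mu$. Each has second moment at most $b^2\Omega/m$. □

Two consequences will be used twice. Both hold on $\mathcal G$, with expectations over the data. Taking $r=\sigma$ and $\chi(s)=s$ in Lemma 4.4 gives
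$$|D(Y^*)-X-PZ_\sigma|\lesssim\sigma^{1+\beta}\qquad(\sigma\le r_0).\tag{6}$$
Taking $r=h$ and $\chi=\psi$, whose variation is at most $m$, gives
$$|\mathbb E\hat D_j(Y^*+\xi)-X-P(Z_\sigma+\xi)|\lesssim mh^{k+1+\beta}\lesssim h^{1+\beta}\qquad(\sigma\le h,\ |\xi|\le\Lambda^3h).\tag{7}$$

**Lemma 4.6** (Denoising Error). *For every $\sigma\in[\sigma_\delta,\sigma_T]$, we have $\mathbb E|\bar D(Y^*)-D(Y^*)|^2\lesssim\varepsilon^2$.*

*Proof.* Denoisers have norm at most one, so the failure events of Lemma 4.3 are negligible. Condition on $(X,Z)\in\mathcal G$. The vectors $\hat D_j(Y^*)$ are then independent.

If $\sigma\le h$, each has variance $\lesssim h^2$ by Lemma 4.4(a). The claim follows from (6) and (7).

If $h\le\sigma\le r_0$, apply Lemmas 4.4 and 4.5 with $r=\sigma$ and $\chi(s)=\psi(s)-s$. At $Y^*$, using $k\ge2\ge1+\beta$, we obtain
$$|\mathbb E\hat D_j-D_\sigma[q_j]|\lesssim\frac{\sigma^{1+\beta}}{m\sigma^k}\lesssim h^{1+\beta},\qquad\operatorname{Var}\hat D_j\lesssim\frac{\sigma^2}{m\sigma^k}\lesssim h^2.$$

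If $\sigma\ge r_0$, the log-weights $-|x-Y^*|^2/2\sigma^2$ of two points $x,x'\in M$ differ by at most $((\Lambda\sigma+2)|x-x'|+\sigma\delta)/\sigma^2$. This is at most $2$ when $|x-x'|\le\Lambda^{-C}$, so $\Omega\lesssim1$. Lemma 4.5 with $F(x)=x$ bounds both the bias and the variance by $\Lambda^C/m\lesssim h^2$.

In the last two cases it remains to compare $\frac1N\sum_jD_\sigma[q_j]$ with $D$. Let $\pi$ denote posterior expectation under the prior $q$. Then $D_\sigma[q_j]-D=\pi[(x-D)\gamma_j]/(1+\pi[\gamma_j])$. Since $\sum_j\gamma_j=0$,
$$\Big|\frac1N\sum_jD_\sigma[q_j]-D\Big|=\Big|\frac1N\sum_j\frac{\pi[(x-D)\gamma_j]\,\pi[\gamma_j]}{1+\pi[\gamma_j]}\Big|\le2A^2\eta^2.\qquad\square$$

At small noise, $\bar D$ is close to an average of discontinuous nearest-neighbor maps. Nevertheless, finitely many test points in the tangent plane control it on a whole ambient ball.

**Lemma 4.7** (Uniform Control by Monotonicity). *Fix $(X,Z)\in\mathcal G$ and $\sigma\in[\sigma_\delta,h]$. Put $R=\Lambda^3h$ and*
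$$\Delta(\xi)=\bar D(Y^*+\xi)-X-P(Z_\sigma+\xi).$$
*There is a random variable $E_\sigma\ge0$ with $\mathbb E[E_\sigma\mathbf 1_{\mathcal D}]\lesssim\varepsilon_0$ such that, on $\mathcal D$,*
$$|\Delta(\xi)|\le E_\sigma+|\xi|/\Lambda\qquad\text{for all }\xi\in\mathbb R^d\text{ with }|\xi|\le R/2.$$

*Proof.* Let $\mathcal V$ be an $h^2$-net of the ball of radius $R$ in $\mathsf T_X$, with $\log|\mathcal V|\le C\Lambda$. Put $\Delta^*=\max_{v\in\mathcal V}|P\Delta(v)|$. For fixed $v$, the vectors
$$\mathbf 1_{\mathcal D_j}\,P\big(\hat D_j(Y^*+v)-Y^*-v\big)$$
are independent and bounded by $2\Lambda h$. Their means are $\lesssim h^{1+\beta}$ by (7). Hoeffding's inequality in $k$ coordinates and a union bound give $\mathbb E[\Delta^*\mathbf 1_{\mathcal D}]\lesssim\varepsilon_0$.

Now work on $\mathcal D$. By Lemma 4.4(a), $|P^\perp\Delta|\le C_1R^2$ on the ball of radius $R$, for some constant $C_1\ge1$. Set $\ell=4C_1\Lambda R^2$, so that $2h^2\le\ell\le R/4$. Given $\xi$, let $\tau\in\mathsf T_X$ be a unit vector in the direction of $P\Delta(\xi)$. Choose $v\in\mathcal V$ within $\ell/2$ of $P\xi+\ell\tau$. Monotonicity of $\bar D$ gives
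$$0\le\langle v-P\xi+\Delta(v)-\Delta(\xi),\,v-\xi\rangle\le4\ell^2+2\ell\Delta^*-\tfrac\ell2|P\Delta(\xi)|+2C_1R^2|\xi|.$$
Therefore $|P\Delta(\xi)|\le8\ell+4\Delta^*+|\xi|/\Lambda$. Take $E_\sigma=8\ell+4\Delta^*+C_1R^2$. □

Fix a terminal time $t\in[\delta,2\delta]$. For $r\in[h,\sigma_T]$, let $Y^{[r]}$ equal $Y^*$ down to noise level $r$, and then follow (2) with the same Brownian motion. The subscript "end" denotes level $\sigma_t$.

**Lemma 4.8** (Stability of the Sampler). *On $\mathcal G\cap\mathcal D$, we have $|Y^{[r]}_{\rm end}-X|\le5\Lambda^2r$ for $h\le r\le r_0$. Moreover,*
$$\mathbb E\big[|Y^{[h]}_{\rm end}-X|\,\mathbf 1_{\mathcal G\cap\mathcal D}\big]\lesssim\varepsilon_0.$$

*Proof.* The difference $\xi=Y^{[r]}-Y^*$ starts at zero. Over a $u$-interval of length at most $\Lambda$, it solves
$$\frac{d\xi}{du}=-P^\perp\xi+\big[\bar D(Y^*+\xi)-X-P(Z_\sigma+\xi)\big]-\big[D(Y^*)-X-PZ_\sigma\big].$$
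The first term cannot increase $|\xi|$. While $|\xi|\le\Lambda^3r$, each bracket has norm at most $2\Lambda r$ by Lemma 4.4(a). By continuity, $|\xi|\le4\Lambda^2r\le\Lambda^3r/2$ throughout. Also $|Z_{\sigma_t}|\le C\Lambda\sqrt{\delta d}\le1/n$, which proves the first claim.

For $r=h$, Lemma 4.7 and (6) now give
$$\frac{d|\xi|}{du}\le\frac{|\xi|}\Lambda+E_\sigma+\Lambda^Ch^{1+\beta}.$$
Apply Grönwall's inequality, which loses only a constant factor, and take expectations. □

**Lemma 4.9** (Distance between Path Measures). *Let $\rho$ be the distance between laws, given the data, defined by $1$-Lipschitz test functions with values in $[-1,1]$. Then $\mathbb E\rho(Y^{[\sigma_T]}_{\rm end},Y^{[h]}_{\rm end})\lesssim\varepsilon$.*

*Proof.* For $r'<r$, the drifts of $Y^{[r']}$ and $Y^{[r]}$ differ only at levels in $[r',r]$, where $Y^{[r']}=Y^*$. The difference is bounded. Girsanov's theorem and Lemma 4.6 give, for the path laws,
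$$\mathbb E\,\mathrm{KL}(Y^{[r']}\,\|\,Y^{[r]})=\frac12\int_{r'\le\sigma\le r}\sigma^{-2}\,\mathbb E|\bar D(Y^*)-D(Y^*)|^2\,du\lesssim(\varepsilon/r')^2.\tag{8}$$
By Pinsker's inequality, the expected total variation distance is $\lesssim\varepsilon/r'$. Thus passing from $r=\sigma_T$ to $r'=r_0$ costs $\lesssim\varepsilon$.

Pass from $r_0$ to $h$ in $O(\Lambda)$ steps with $r/2\le r'<r$. For a test function $f$, consider the path functional
$$f(y_{\rm end})-f\big(D_r[q](y\text{ at level }r)\big),$$
clipped to $[-\Lambda^3r,\Lambda^3r]$. The subtracted term is the same for both processes. By Lemmas 4.4(a) and 4.8, clipping is inactive for both on $\mathcal G\cap\mathcal D$. Hence on $\mathcal D$, uniformly in $f$, the step costs at most $2\Lambda^3r\,\mathrm{TV}+C\delta^{10}$. This has expectation $\lesssim\varepsilon$. Sum over the steps. □

**Theorem 4.10** (Generation Error Bound). *Under Assumptions 4.1 and 4.2, for all $m$ and $N$ and every $t\in[\delta,2\delta]$,*
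$$\boxed{\ \mathbb E\,W_1(p_t,q)\le\log^C(1/\delta)\,\Big(m^{-(1+\beta)/k}+m^{-1/k}N^{-1/2}+\eta^2\Big).\ }$$
*Moreover, $\mathbb E\,\mathrm{KL}(q_t\|p_t)\lesssim\varepsilon^2/t$ for all $t\in[\delta,1]$. The constant $C$ depends only on $k$ and $A$.*

*Proof.* If $\delta$ exceeds a constant or $h>r_0$, then $\varepsilon\ge\Lambda^{-C}$. In that case the first claim follows from (3), and Lemma 4.6 holds because denoisers are bounded.

Otherwise, remove the factor $e^{-t}$ and project the output onto the unit ball. By (3), this moves it by $O(\sqrt{\delta d})$ in expectation, so it suffices to bound $\rho$. By (4), replacing the Gaussian initialization with that of $Y^*$ costs $O(\delta)$. Lemma 4.9 then replaces $Y^{[\sigma_T]}_{\rm end}$ with $Y^{[h]}_{\rm end}$. Lemma 4.8 couples the latter to $X$, whose law given the data is $q$. The failure events cost $O(\delta^{10})$.

The KL bound follows from (4) and the computation (8), applied to $Y^*$ and the sampler on $[\sigma_t,\sigma_T]$, since $\sigma_t^2\ge2t$. □

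Pooling the data and minimizing the same loss does not achieve this rate.

**Proposition 4.11** (Centralized Training). *Let $p_t^{\rm cen}$ be generated with the exact minimizer of the pooled loss. For $n\ge C$, every data set in $M$ and every $t\in[\delta,T]$, we have $W_1(p_t^{\rm cen},q)\ge cn^{-1/k}$.*

*Proof.* By (4), $p_t^{\rm cen}$ is within total variation $\delta$ of a mixture of $n$ Gaussians with common covariance $(s^2/d)I_d$. For small $c_1$, at least half the mass of $q$ lies farther than $4c_1n^{-1/k}$ from all $n$ centers. If $s\le c_1n^{-1/k}$, the distance to the centers, capped at one, is a test function that proves the claim.

Otherwise put $s'=\min(s,1)$. Each Gaussian lies within $2s$ of its center with probability at least $3/4$. For $a\in(0,1)$, the part of $M$ within $3s$ of that center is covered by $Ca^{-k}$ balls of radius $as'$. A ball of radius $2as'$ has Gaussian mass at most $(2\sqrt e\,a)^d$. Since $d>k$, a small constant $a$ leaves mass at least $1/2$ at distance at least $as'$ from $M$. Now test with the distance to $M$, capped at one. □

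**Theorem 4.12** (Matching Lower Bound). *Let every $q_j$ be uniform on the unit sphere $\mathbb S^k\subset\mathbb R^d$. For $m\ge m_0(k)$ and every $N\ge1$,*
$$\sup_{t\in[\delta,2\delta]}\mathbb E\,W_1(p_t,q)\ge\Lambda^{-C}\big(m^{-2/k}+m^{-1/k}N^{-1/2}\big).$$

The proof is in Appendix C. The first term arises because averaging pulls samples into the interior of the sphere. The second arises because the sampler keeps descending a random potential formed by the workers' data. The bound matches Theorem 4.10 with $\beta=1$.

*Remark* 4.13 (Choosing the Number of Workers). Let $k\ge3$, $N\asymp n^{2\beta/(2\beta+k)}$, $\eta^2\le\varepsilon_0$ and $\delta=(nd)^{-4}$. Then
$$\mathbb E\,W_1(p_\delta,q)\le\log^C(nd)\;n^{-(1+\beta)/(2\beta+k)}.$$
No estimator based on $n$ samples has a better worst-case exponent over $\beta$-Hölder densities, even on a known manifold (Divol, 2022, Theorem 3.1; Tang & Yang, 2023).

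The generated samples are also new. Suppose $\log d=n^{o(1)}$ and put $S=\bigcup_jS_j$. The error above is $o(n^{-1/k})$. Hence the laws of $n^{1/k}\operatorname{dist}(\cdot,S)$ for a generated sample and for a fresh sample from $q$ have vanishing $W_1$ distance. In particular, for each fixed $a>0$, a generated sample falls within $an^{-1/k}$ of $S$ with probability at most $Ca^k+o(1)$.

## 5. Conclusion

Distributed training can supply all the regularization that a diffusion model needs to reach the minimax rate for Hölder densities on a manifold. Each worker alone copies its data, and so does the exact centralized model. The average of the workers' scores generates new samples at the optimal rate. For Lipschitz densities and $k\ge3$, the best number of workers is $n^{2/(k+2)}$ up to logarithms, and the lower bound shows that polynomially fewer or more workers are worse.

## A. Notation Table

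| Notation | Description |
|---|---|
| $N,\ m,\ n$ | Number of workers, samples per worker, total samples |
| $d,\ k,\ \beta,\ \eta$ | Ambient dimension, intrinsic dimension, smoothness, heterogeneity |
| $\delta,\ \Lambda$ | Stopping parameter and $\log(1/\delta)$ |
| $\sigma,\ u$ | Noise level and the clock $\log(1/\sigma^2)$ |
| $h$ | Covering scale of one worker's data |
| $D,\ \hat D_j,\ \bar D$ | True, local and averaged denoisers |
| $Y^*,\ Y,\ Y^{[r]}$ | Ideal, learned and hybrid reverse processes |

## B. Time Discretization

Consider the exponential integrator used by Qiao et al. (2025), with steps of length at most $\kappa\le1$. In the original coordinates, each local denoiser is a softmax average of data points $x_i$ with logits
$$\big(e^{-t}\langle x,x_i\rangle-\tfrac12e^{-2t}|x_i|^2\big)\big/(1-e^{-2t}).$$
For $t\ge\delta$, the averaged score $\bar s$ therefore satisfies
$$|\bar s|\le C\delta^{-1}(1+|x|),\qquad\|\nabla\bar s\|\le C\delta^{-2},\qquad|\partial_t\bar s|\le C\delta^{-3}(1+|x|).$$
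By (3), the continuous sampler has second moment at most $Cd$ in these coordinates. Its mean squared increment within a step is thus at most $Cd(\kappa+\kappa^2\delta^{-2})$. Both drifts have linear growth, so Girsanov's theorem bounds the KL divergence of the continuous path law from the discretized one by $CTd\kappa\delta^{-6}$.

For $\kappa\le\delta^9$, the two laws are within total variation $C\delta$. The Wasserstein bounds of Theorems 4.10 and 4.12 therefore also hold for the discretized sampler, with its output projected onto the unit ball. At $\delta=(nd)^{-4}$, it runs in time polynomial in $n$ and $d$.

## C. Detailed Proof of Theorem 4.12

Projection onto the span of the sphere is $1$-Lipschitz and maps (2) to the same sampler in $\mathbb R^{k+1}$, so we work there. We drop the factor $e^{-t}$, which changes $W_1$ by $O(\delta)$. Put $\alpha=m^{-1/k}N^{-1/2}$, so that $\alpha\ge n^{-1/2}\ge\delta^{1/8}$. Taking $m_0$ large makes both $\alpha$ and $\delta$ small. The support function of $\mathcal K$ is
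$$H(y)=\frac1N\sum_j\max_{x\in S_j}\langle y,x\rangle.$$

### C.1. Many workers: $N\ge m^{2/k}$

Here $\alpha\le m^{-2/k}$. Put $s=\frac12(2m)^{-1/k}$. A cap of Euclidean radius $2s\le1$ has mass at most $\frac12(2s)^k=1/(4m)$, so each worker hits it with probability at most $1/4$. By Hoeffding's inequality, more than half the workers hit it with probability at most $e^{-N/8}$.

Take a union bound over an $s$-net of size at most $(3/s)^{k+1}$. For $m\ge m_0$, with probability at least $1/2$, every unit vector is at distance at least $s$ from all the data of at least half the workers. Then $H\le1-s^2/4$ on the sphere, so $\mathcal K$ lies in the ball of that radius. By (3),
$$\mathbb EW_1(p_t,q)\ge s^2/8-C\sqrt\delta\ge cm^{-2/k}.$$

### C.2. Few workers: $N\le m^{2/k}$

Now $h^2\le\Lambda^2\alpha$. Let $I$ be the $u$-interval corresponding to $t\in[\delta,2\delta]$. Its length lies in $[\log2,1]$. Set
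$$w=\sup_{u\in I}\mathbb EW_1(\operatorname{law}(Y_u\mid\text{data}),q).$$
For $y\ne0$, write $\hat y=y/|y|$ and $\bar D(y)=a(y)\hat y+J(y)$, with $J(y)\perp y$. We bound the tangential drift $J$ above in terms of $w$, and then below.

**Regularity of the potential.** Define
$$H_\sigma(y)=\frac{\sigma^2}N\sum_j\log\sum_{x\in S_j}e^{\langle y,x\rangle/\sigma^2}.$$
This function is convex, with gradient $\bar D$. A softmax on $m$ points has entropy at most $\log m$. Hence each of $|H_\sigma-H|$, $|\partial_uH_\sigma|$ and $H(y)-\langle\bar D(y),y\rangle$ is at most $\sigma^2\log m$. On $\mathcal D$, for $u\in I$, it follows that
$$1-h^2\le a(y)\le1\qquad\text{whenever }|y|\ge\sigma.\tag{9}$$

The same bound holds for worker $j$ alone on $\mathcal D_j$. So for a fixed unit vector $x$, the tangential part of $\mathbf 1_{\mathcal D_j}\hat D_j(x)$ has norm at most $2h$. It is symmetric in law, by reflection invariance. Hoeffding's inequality shows that, on $\mathcal D$ and outside an event of probability $Ce^{-c\Lambda^2}$,
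$$|\bar D(x)-x|\lesssim\alpha.\tag{10}$$
This argument also applies at $\sigma=0$, with $\nabla H(x)$ in place of $\bar D(x)$.

Apply the $\sigma=0$ version on a $\delta^2$-net of the sphere. Convexity gives, for all net points,
$$H(x')\ge H(x)-\Lambda^C\alpha|x-x'|-|x-x'|^2/2.$$
Since $H$ is $1$-Lipschitz, we may round arbitrary points to the net and chain along a geodesic in at most $C/\alpha$ steps of length at most $\alpha$. Thus, on a data event $\mathcal E\subset\mathcal D$ of probability at least $1-2\delta^{10}$,
$$|H(x)-H(x')|\le\Lambda^C\alpha|x-x'|+\delta\qquad\text{for all }x,x'\in\mathbb S^k.$$

Let $\vartheta(y)=|y|$ for $|y|\ge\alpha$, and $\vartheta(y)=(|y|^2+\alpha^2)/(2\alpha)$ otherwise. The potential $V=\vartheta-H$ can be written as
$$V(y)=(\vartheta(y)-|y|)+|y|(1-H(\hat y)).$$
On $\mathcal E$, therefore, $|V(y)-V(\hat y)|\le(\alpha+h^2)\,\big||y|-1\big|$. Since $|\hat y-x|\le2|y-x|$ for unit $x$,
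$$|V(y)-V(x)|\le\Lambda^C\alpha|y-x|+\delta\qquad(y\in\mathbb R^{k+1},\ x\in\mathbb S^k).\tag{11}$$

**Upper bound on the drift.** Fix data in $\mathcal E$ and apply Itô's formula to $\vartheta-H_\sigma$ along (2). Mollification justifies this, since $\nabla\vartheta$ is Lipschitz. With $\lambda=\min(1,|y|/\alpha)$, the first-order term is
$$\langle\nabla\vartheta-\bar D,\bar D-y\rangle=-|J|^2+(\lambda-a)(a-|y|).$$
We bound the last product in three cases.

- If $|y|\le\sigma$, it is at most $(\lambda-|y|)^2/4\le\sigma^2/\alpha^2$.
- If $|y|>\sigma$ and $a\ge|y|$, it is at most $h^2(1-|y|)$ by (9).
- If $a<|y|$, then $\lambda\ge a$, so it is nonpositive.

The second-order and time-derivative terms total at most $C\sigma^2(1/\alpha+\log m)$, because $H_\sigma$ is convex.

Integrate over $I$. At both endpoints, use (11) to compare the mean of $V(Y_u)$ with $\int V\,dq$. The two copies of $\int V\,dq$ cancel. Since $\mathbb E\big||Y_u|-1\big|\le w$, we obtain
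$$\int_I\mathbb E\big[|J(Y_u)|^2\mathbf 1_{\mathcal E}\big]du\le\Lambda^C\alpha w+C\delta n\le\Lambda^C\alpha w+C\sqrt\delta\,\alpha^2.\tag{12}$$

**Lower bound on the drift.** Fix $u\in I$. Independently of the data, choose $X'$ uniformly on the sphere and a uniform unit tangent vector $\tau$ at $X'$. Given $(X',\tau)$, the variables $\zeta_j=\langle\hat D_j(X'),\tau\rangle$ are independent and symmetric.

Put $b=m^{-1/k}$. With probability at least $c$, worker $j$ has exactly one point within $3b$ of $X'$, and that point lies within $b/2$ of $X'+b\tau$. Its other points then have total relative weight at most $me^{-3b^2/\sigma^2}$, so $\zeta_j\ge b/4$. Consequently $\sum_j\zeta_j^2\ge cNb^2$ with probability at least $c$. Condition on the magnitudes and apply the Paley–Zygmund inequality to the random signs. This gives a constant $c_2>0$ with
$$\mathbb P\big(\langle\bar D(X'),\tau\rangle\ge c_2\alpha\big)\ge c_2.\tag{13}$$

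Let $\iota=\Lambda^{-C_2}$, with $C_2$ large, and put $\ell=\iota\alpha$. The point $X=X'\cos\ell+\tau\sin\ell$ is uniform and independent of the data. Given the data, couple $Y=Y_u$ optimally to $X$. If $w>c_2\iota^2\alpha/4$, the theorem is proved. Otherwise Markov's inequality gives $|Y-X|\le\iota^2\alpha$ except with probability $c_2/4$.

On that event, the unit vector $\nu=(Y-X')/|Y-X'|$ satisfies
$$|Y-X'|\le2\ell,\qquad|\nu-\tau|\le4\iota,\qquad|\langle\hat Y,\nu\rangle|\le8\iota.$$
Monotonicity of $\bar D$ yields
$$\langle\bar D(Y)-Y,\nu\rangle\ge\langle\bar D(X')-X',\nu\rangle-2\ell.$$
On $\mathcal E$, the left side is at most $|J(Y)|+8\iota(h^2+\alpha)$ by (9). When (10) holds at $X'$, we conclude that
$$|J(Y)|\ge\langle\bar D(X'),\tau\rangle-\Lambda^C\iota\alpha,$$
where $C$ does not depend on $C_2$.

Choose $C_2$ so that $\Lambda^C\iota\le c_2/2$. By (13), $\mathbb E[|J(Y_u)|^2\mathbf 1_{\mathcal E}]\ge c\alpha^2$ for every $u\in I$. Substituting this into (12) gives $w\ge\Lambda^{-C}\alpha$. Since $\alpha\ge m^{-2/k}$ in this case, the proof is complete. □

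## D. Discussion

The results concern exact local minimizers. They establish a regularizing effect of splitting and pruning in that setting, and do not analyze SGD on the U-Nets of Qiao et al. (2025). They give no privacy guarantee, since a memorizing score reveals its training set.

The exponent of the logarithm depends on $k$, so the bounds are informative for low intrinsic dimension. We have not shown that the heterogeneity term $\eta^2$ is sharp. Theorem 4.12 shows that plain averaging gains nothing from smoothness beyond $\beta=1$. Whether further rounds of collaboration can remove this limit remains open.
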